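# NEARLY TIGHT INTEGRAL DUALITY GAP FOR MULTICOMMODITY FLOWS IN EULERIAN PLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G=(V,E)$ be a planar graph with integer capacities, in which $k$ commodities with integer demands can be routed fractionally. The demand edges may cross arbitrarily. We prove that if the total capacity at every non-terminal vertex is even, then an integral multiflow satisfies all but $O(k\log^6 n)$ units of the total demand, where $n=|E|+k$. If there are odd vertices and $q$ faces cover them, the bound is $O((k+q)\log^6 n)$. This is best possible up to the logarithmic factor.

On a surface of Euler genus $g$, under the same covering assumption, there is an integral multiflow in which every commodity loses at most $3(4k+1)(2k+q+g)$ units, whatever the size of the graph. For fixed $k\ge6$ the order $q+g$ is best possible.

Both proofs give polynomial algorithms. With no parity assumption, both bounds hold with $q=0$ for half-integral multiflows. These results are counterparts, for crossing commodities, of the additive bound of Korach and Penn.

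## 1. INTRODUCTION

Let $G=(V,E)$ be a connected undirected graph with positive integer capacities $c$. For $i=1,\dots,k$, commodity $i$ has distinct *terminals* $s_i,t_i$ and an integer *demand* $d_i\ge0$. Let $\mathcal P_i$ be its set of $s_i$–$t_i$ paths. A *multiflow* is a nonnegative weighting $x$ of these paths such that

$$\sum_{P\ni e}x(P)\le c(e)\quad(e\in E),\qquad \sum_{P\in\mathcal P_i}x(P)\le d_i\quad(i=1,\dots,k). \tag{1.1}$$

Let $\nu^*$ be the maximum total weight of a multiflow, which is also the optimum of the dual linear program. Let $\nu$ be the maximum for an integral multiflow. We call $\Delta=\nu^*-\nu$ the *integral duality gap*. The instance is *feasible* if $\nu^*=\sum d_i$. The *loss* of a commodity is its demand minus its flow. Throughout, $n=|E|+k$, and $H$ is the graph of the demand edges $s_it_i$.

Seymour [18] proved that if $G+H$ is planar and Eulerian, then the cut condition guarantees an integral multiflow with no loss. Korach and Penn [13] dropped the Eulerian assumption. From their bound on integral packings of $T$-cuts they deduced that each commodity need lose at most one unit, however large the capacities and demands are. Refinements are due to Frank and Szigeti [7] and to Garg, Kumar and Sebő [8]. All this depends on the planarity of $G+H$, which allows the flows to be uncrossed. The rounding of uncrossed flows is studied further in [5].

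We ask whether a small additive loss is still enough when only $G$ is planar, so that the commodities may have to cross. Some parity assumption is then needed, since edge-disjoint paths cannot cross at a vertex of degree three. The gap can be a constant fraction of $\nu^*$ or more [9], and the integral problem is NP-complete for two commodities [14]. Under the Euler condition, Okamura and Seymour [15] showed that nothing is lost if all terminals lie on one face.

For terminals in general position, the guarantees known to us are multiplicative. Srivastav and Stangier [19], continuing from Korach and Penn, route a fraction $1-\varepsilon$ of each demand in any graph, provided that demands and capacities are $\Omega(\varepsilon^{-2}\log n)$. For edge-disjoint paths there is an $O(\log n)$-approximation in Eulerian planar graphs [12]. In all planar graphs there is a constant-factor approximation with congestion two [17], following [4].

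We shall prove two additive bounds for feasible instances, with arbitrary terminals and with capacities that may all equal one. Suppose that $q$ faces cover the non-terminal vertices of odd total capacity.

- In the plane, the total loss is $O((k+q)\log^6 n)$ (Theorem 3.1). A total loss of order $k+q$ can be unavoidable.
- On a surface of Euler genus $g$, each commodity loses at most $3(4k+1)(2k+q+g)$, and one prescribed commodity loses nothing (Theorem 4.1).

Thus in Eulerian planar graphs $\nu/\nu^*$ tends to one as soon as the average flow per commodity is much larger than $\log^6 n$. For fixed $k$ the gap in these graphs is bounded by a constant. Section 5 gives the consequences for arbitrary capacities.

Both proofs rest on the Okamura–Seymour theorem, and we borrow several other ideas. Short cut graphs were studied in [6]. The rounding of chords is Beck's argument for rectangles [1], and the count of edges in small cuts is from [3]. Face potentials come from [10], and flows on surfaces are grouped by homotopy in [11]. The new steps are a recursive replacement of the graph by two Eulerian graphs, each serving half of the commodities, and a lemma that makes one commodity integral at no cost to the others.

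## 2. DEFINITIONS AND NOTATIONS

**2.1.** A vertex is *odd* if it is not a terminal and the total capacity of its edges is odd. A set of faces *covers* the odd vertices if each odd vertex is incident with one of these faces. The algorithms receive a cellular embedding and the covering faces as input.

**2.2.** A *disc graph* $(K,W)$ is a graph $K$ drawn in a closed disc, where $W$ is the set of its vertices on the boundary, $|W|\ge2$, and every component of $K$ meets $W$. The *rim* is an additional cycle through $W$ along the boundary. Its edges are called *gaps*. An *interval* is a nonempty proper subset of $W$ that is consecutive on the rim. It is bounded by two gaps. A *chord* is a pair of vertices of $W$, and a set *separates* a chord if it contains exactly one of its ends.

**2.3.** We use the following theorem.

**Okamura–Seymour theorem** [15]. *Let a disc graph and its rim have nonnegative rational capacities, and let rational demands be given on chords. If every cut has capacity at least the demand that it separates, then the demands can be routed fractionally. If moreover the data are integral, and capacity plus demand is even at every vertex, then they can be routed integrally.*

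The integral routing can be found in polynomial time when the data are polynomially bounded. It suffices to check the *bonds*, that is, the cuts $\delta(U)$ whose two shores are connected in $K$ plus the rim. See [16, Chapters 70 and 74] for both facts. If a bond splits $W$, then $U\cap W$ is an interval, and the bond is dual to a cycle through the outer face.

We also use the fact that every even subset of $W$ is the set of odd-degree vertices of some set of gaps. Hence parities on $W$ can be corrected by adding $0$ or $1$ to the capacity of each gap.

**2.4. Reduction to unit capacities.** Write a fractional solution of a feasible instance with at most $\pi=k|E|$ paths of positive weight. Route $\lceil x(P)\rceil-1$ units along each of them, and reduce the demands and capacities accordingly. The capacities stay positive, parities change only at terminals, and every remaining load is at most $\pi$.

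Lower every capacity above $\pi+1$ to $\pi$ or $\pi+1$, keeping its parity. Finally, replace each edge $e$ by $c(e)$ parallel edges. It is therefore enough to prove our theorems for a multigraph with unit capacities and $n^{O(1)}$ edges.

## 3. DUALITY GAP IN THE PLANE

**Theorem 3.1:** *Let a feasible instance with $k$ commodities be given in a plane graph, together with $q$ faces that cover its odd vertices. Then an integral multiflow with total loss $O((k+q)\log^6 n)$ can be found in polynomial time.*

Note: We cut the plane open along a short dual tree and give up a little flow, so that all the cuts that matter have slack. We then divide the commodities into two halves and solve each half recursively in a new Eulerian plane graph. The slack lets us bring the two solutions back to $G$ together.

### The seam

Assume unit capacities, and put $h=2k+q$. Call *special* the $q$ given faces and one chosen face at each terminal. A *seam* is a tree $Y$ in the dual graph $G^*$ that contains all the special faces and has only special leaves. We identify its edges with edges of $G$. The special nodes and the nodes of degree at least three divide $Y$ into fewer than $2h$ paths, called *branches*.

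We require the following property, where distances are taken in $G^*$.

> (3.1) For all nodes $u,v$ of $Y$ and every branch $\beta$, the $u$–$v$ path of $Y$ has at most $\operatorname{dist}(u,v)$ edges in $\beta$.

If (3.1) fails, remove the part of that path that lies in $\beta$, and add a shortest $u$–$v$ path of $G^*$. The special faces stay connected, and pruning gives a shorter seam. So any seam can be turned, in polynomial time, into one that is no longer and satisfies (3.1).

Draw $Y$ on the sphere. Join each terminal and each odd vertex to the node of a special face incident with it, by a curve inside that face. Remove a thin open neighbourhood of the resulting tree, tapered so that these vertices lie on its boundary. What remains of $G$ is a disc graph $(K,W)$.

Each seam edge has lost its middle part and leaves two vertices of degree one, its *ports*. The set $W$ consists of the ports, the terminals and the odd vertices. Since $Y$ contains no dual cycle, $K$ is connected.

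Each gap lies in a face of $G$ that is a node of $Y$, and we say that the gap is *at* this node. Consider a branch with nodes $u_0,\dots,u_r$ and edges $e_i=u_{i-1}u_i$. Its ports form two intervals $p_1,\dots,p_r$ and $p'_r,\dots,p'_1$, called its *sides*. For $0<i<r$ there are exactly two gaps at $u_i$, namely $p_ip_{i+1}$ and $p'_ip'_{i+1}$.

For an interval $I$ let

$$\rho(I)=\min\{|\delta_K(U)|:U\cap W=I\}.$$

Then $\rho(I)\ge1$. The dual of such a cut contains a path between the two gaps of $I$. So if these gaps are at $u$ and $v$, then

$$\rho(I)\ge\operatorname{dist}(u,v). \tag{3.2}$$

Call $I$ *tame* if $I$ or $W\setminus I$ is contained in a side, and *wild* otherwise. By (3.1) and (3.2),

$$\rho(I)\ge|I|\quad\text{if $I$ is contained in a side.} \tag{3.3}$$

An *itinerary* of commodity $i$ is a sequence of chords

$$\{s_i,a_1\},\ \{a_1',a_2\},\ \dots,\ \{a_j',t_i\},$$

where each pair $a_l,a_l'$ is the pair of ports of a seam edge, and these seam edges are distinct. The single chord $\{s_i,t_i\}$ is allowed. Cutting an $s_i$–$t_i$ path of $G$ at the seam gives an itinerary.

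A weighted family of itineraries is *admissible* if the weight using each seam edge is at most one. Its *load* on $I$ is the total weight of the chords separated by $I$, counted with multiplicity.

**Lemma 3.1:** *Let an admissible family of itineraries of weight one have load at most $\max\{0,\rho(I)-2\}$ on every wild interval $I$. Then its members can be routed by edge-disjoint paths in $G$.*

**Proof:** Regard the chords as unit demands in $K$. The vertices at which degree plus demand is odd all lie in $W$. Pair them consecutively along the rim, and add a dummy demand for each pair. Now the parity condition holds, and every port is the end of exactly one demand. An interval separates at most two dummy demands.

Give the rim capacity zero, and consider a bond $\delta(U)$ with $I=U\cap W$.

- If $I$ is tame, the cut condition follows from (3.3), applied to $I$ or its complement.
- If $I$ is wild with load at most $\rho(I)-2$, the cut condition is immediate.
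- If $I$ is wild with load zero, the separated demand is at most two and has the parity of $|\delta_K(U)|$. Since $|\delta_K(U)|\ge1$, it is at most $|\delta_K(U)|$.

By 2.3 the chords can be routed by edge-disjoint paths. Join these paths across the seam edges and shortcut the resulting trails. Q.E.D.

The next lemma shows that little flow passes through small wild cuts, although there may be many such cuts. For an integer $\ell\ge1$, let $\mathcal I_\ell$ be the set of wild intervals with $\rho(I)\le\ell$.

**Lemma 3.2:** *Let an admissible family have load at most $\ell$ on every $I\in\mathcal I_\ell$. Then the itineraries having a chord separated by some member of $\mathcal I_\ell$ have total weight at most $25h\ell$.*

**Proof:** Consider a branch $\beta$ with nodes $u_0,\dots,u_r$. Call a gap of an interval $I\in\mathcal I_\ell$ *deep* if it is at a node $u_i$ with $\ell<i<r-\ell$. By (3.1) and (3.2), the other gap of $I$ is then at some $u_j$ with $|i-j|\le\ell$. Since $I$ is wild, it is on the other side of $\beta$.

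Mark the first $\ell$ and the last $\ell$ edges of $\beta$. If $\beta$ has deep gaps, let $i^-$ and $i^+$ be their least and greatest indices, attained by intervals $I^-$ and $I^+$. Complement these intervals if necessary so that both contain $p_1$. Mark also the $\ell$ edges before and the $\ell$ edges after each of $u_{i^-}$ and $u_{i^+}$. Call the unmarked edges between these two nodes *middle* edges.

We set aside two kinds of itineraries.

(i) *Those that use a marked edge.* Their weight is at most $6\ell$ per branch.

(ii) *Those that use a middle edge but no marked edge.* The symmetric difference of $I^-$ and $I^+$ contains both ports of every middle edge of $\beta$. Its other elements are ports of marked edges. Consider the chord by which an itinerary reaches its first middle edge of $\beta$. This chord has exactly one end in the symmetric difference, so $I^-$ or $I^+$ separates it. These itineraries therefore have weight at most $2\ell$ per branch.

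On each branch, the edges that are neither marked nor middle form at most two subpaths. No interval of $\mathcal I_\ell$ has a gap at an inner node of such a subpath. For each subpath, put its ports on one side into one group and its ports on the other side into another. Let each terminal be a group by itself. There are at most $9h$ groups, and no interval of $\mathcal I_\ell$ splits a group.

The chords of the remaining itineraries form a weighted graph on the groups. Each $I\in\mathcal I_\ell$ defines a cut of weight at most $\ell$ in this graph. Go through these cuts in turn, deleting their edges. Whenever an edge is deleted, the number of components increases. So the total weight deleted is at most $9h\ell$. Together with (i) and (ii) this gives at most $16h\ell+9h\ell$. Q.E.D.

**Lemma 3.3:** *Nonnegative rational weights on the chords can be rounded, in polynomial time, to nonnegative integers so that the weight separated by each interval changes by $O(\log^4|W|)$.*

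**Proof:** Number $W$ along the rim, and view a chord $u<v$ as the point $(u,v)$. The chords separated by an interval are the points of two axis-parallel rectangles. Each rectangle is a disjoint union of $O(\log^2|W|)$ products of dyadic intervals, and each point lies in $O(\log^2|W|)$ such products.

The Beck–Fiala theorem [2] states that if a $0,1$ matrix has at most $t$ ones in each column, then any vector can be rounded up or down, in polynomial time, so that each row sum changes by at most $t$. Apply it with one row for each dyadic product. Q.E.D.

### Proof of Theorem 3.1

After the reduction 2.4, let $m$ be the number of edges plus $k$, so that $\log m=O(\log n)$. We keep $m$ fixed during the recursion. Every instance that occurs will be feasible, with integer demands of total at most $m$, a seam of at most $m$ edges, and $|W|\le6m$. This holds at the start.

Let $\eta=O(\log^4m)$ be an integer bounding the error in Lemma 3.3, and put $\Gamma=6\eta+10$.

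For $k=1$, an integral maximum flow has no loss. Let $k\ge2$, and make the seam satisfy (3.1).

**Step 1: Creating slack.** Cut the paths of a fractional solution at the seam. This gives an admissible family whose load on each interval $I$ is at most $\rho(I)$.

For an itinerary $P$, let $\ell(P)$ be the least value of $\rho(I)$ over the wild intervals that separate one of its chords. If there are none, put $\ell(P)=\infty$. Multiply the weight of $P$ by $\max\{0,1-\Gamma/\ell(P)\}$.

For $\ell=1,2,4,\dots$, the itineraries with $\ell/2<\ell(P)\le\ell$ lose at most $25h\ell\cdot2\Gamma/\ell=50h\Gamma$, by Lemma 3.2. Those with $\ell(P)>m$ lose at most $\Gamma$ altogether. So the loss is $O(h\Gamma\log m)$.

Next, discard the itineraries that use the first edge of a branch. Then scale each commodity down to an integer value. This loses less than $2h+k$ more. The load $\lambda$ of the remaining family satisfies

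$$\lambda(I)\le\max\{0,\rho(I)-\Gamma\}\quad\text{for every wild } I. \tag{3.4}$$

Divide the commodities into two classes, of sizes $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. For class $j$, let $\lambda_j$ be its load and $y_j(e)$ its weight on the seam edge $e$.

**Step 2: Dividing the seam.** Consider a branch $e_1,\dots,e_r$. Put $z_1(e_i)=y_1(e_i)$ for $i\ge2$, and choose $z_1(e_1)\in[0,1)$ so that $\sum_i z_1(e_i)$ is an integer. Put $z_2=1-z_1$. Since $e_1$ is unused, $z_j\ge y_j$ for $j=1,2$.

Place $e_i$ in $Y_1$ if

$$\Big\lfloor\sum_{l\le i}z_1(e_l)\Big\rfloor>\Big\lfloor\sum_{l<i}z_1(e_l)\Big\rfloor,$$

and in $Y_2$ otherwise. On every initial part of the branch, the sum of $z_j$ differs from the number of edges of $Y_j$ by less than one. On the whole branch the two are equal. Hence:

> (3.5) The weights $y_j$ can be moved along each branch to the edges of $Y_j$ so that each such edge receives at most one unit, and at most one unit passes any inner node of the branch.

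**Step 3: Two new graphs.** For $j=1,2$, round the total chord weights of class $j$ by Lemma 3.3. Let $M_j(I)$ be the number of rounded chords separated by $I$, so that $|M_j(I)-\lambda_j(I)|\le\eta$.

Place $W$ on a circle in its cyclic order. Draw the rounded chords as straight segments, with their multiplicities, and make every crossing point a vertex. Add the rim, with multiplicity $\eta+1$ or $\eta+2$ on each gap. Call this graph $K_j$.

Obtain $G_j$ from $K_j$ by joining the two ports of each $e\in Y_j$ by a *port edge* outside the circle. The graph $G_j$ is connected. It is plane, since the port edges are arranged like the middle parts of the seam edges. The crossing points have even degree, so by 2.3 we can choose the multiplicities on the rim to make $G_j$ Eulerian.

*The reduced demands of class $j$ are feasible in $G_j$.* The drawn chords are edge-disjoint paths. So a cut of $K_j$ that meets $W$ in the interval $I$ contains at least $M_j(I)\ge\lambda_j(I)-\eta$ edges off the rim. By 2.3, the fractional chords of class $j$ can be routed in $K_j$ using capacity at most $\eta$ on each gap.

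It remains to carry flow between the two ports of each seam edge. Following (3.5), send it along one side of the branch to a port edge, across that edge, and back along the other side. This needs one more unit on each gap and at most one unit on each port edge.

The faces of $G_j$ outside the circle form, with the port edges, a dual tree of $|Y_j|\le m$ edges. Every vertex of $W$ is incident with one of these faces. Choosing the special faces among them and pruning gives a seam for $G_j$. So the recursion applies to class $j$ in $G_j$, with $q=0$.

**Step 4: Returning to $G$.** The recursion gives edge-disjoint paths in $G_1$ and in $G_2$. Cut them at the port edges. We obtain itineraries of weight one for the seam $Y$. Together they form an admissible family, because $Y_1$ and $Y_2$ are disjoint. Let $\lambda'$ be its load.

For an interval $I$, take a straight line through its two gaps that avoids all vertices of $K_j$. It crosses at most

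$$M_j(I)+2(\eta+2)\le\lambda_j(I)+3\eta+4$$

edges of $K_j$. The chords of class $j$ are realized by edge-disjoint paths of $K_j$. Adding over the two classes gives

$$\lambda'(I)\le\lambda(I)+\Gamma-2.$$

By (3.4), a wild interval with $\rho(I)>\Gamma$ has $\lambda'(I)\le\rho(I)-2$. An interval $I\in\mathcal I_\Gamma$ has $\lambda'(I)\le\Gamma$. Discard every itinerary having a chord separated by a member of $\mathcal I_\Gamma$. By Lemma 3.2 at most $25h\Gamma$ are discarded. Lemma 3.1 routes all the others in $G$.

**The loss and the running time.** Outside its two recursive calls, a call loses

$$O(h\Gamma\log m)=O((k+q)\log^5m).$$

Only the first call has $q>0$. The recursion has depth $\lceil\log_2k\rceil$, and on each level the numbers of commodities add up to at most $k$. The total loss is therefore $O((k\log k+q)\log^5m)$, which is $O((k+q)\log^6n)$.

There are fewer than $2k$ calls. Applying the rounding bound to single vertices of $W$ shows that each $K_j$ has $O(m\eta)$ chords. So every graph in the recursion has size polynomial in $m$, with an exponent independent of the depth. Each call solves one linear program with integer data, $O(|W|^2)$ minimum cut problems, and the problems of Lemmas 3.1 and 3.3. Q.E.D.

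**Proposition 3.1:** *The factor $k+q$ in Theorem 3.1 cannot be improved in order. There are feasible Eulerian plane instances with $\Delta\ge\lfloor k/2\rfloor$. For every $q\ge2$ there is a feasible plane instance with two commodities and $\Delta\ge q$ whose odd vertices are covered by $q$ faces.*

**Proof:** Examples 1 and 2 give these instances. Q.E.D.

**Example 1:** Take a 4-cycle with unit capacities and a unit demand on each diagonal. It is feasible, but only one demand can be routed integrally. Connect $\lfloor k/2\rfloor$ copies by bridges of capacity two.

**Example 2:** Put $M=2q$. Take a top path $a_1b_1a_2b_2\dots a_qb_q$ and a bottom path $a'_1b'_1\dots a'_qb'_q$. The edges $a_jb_j$ and $a'_jb'_j$ have capacity $(q-1)M$, and the other edges of these paths have capacity $qM$.

For each $j$ add a ladder. Its two rails are paths of capacity $M$, from $a_j$ to $a'_j$ and from $b_j$ to $b'_j$. They are joined by $2M$ disjoint rungs of capacity one. The odd vertices are the ends of the rungs. They are covered by the outer face and the $q-1$ faces between consecutive ladders.

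The first commodity goes from $a_1$ to $b'_q$ and the second from $b_q$ to $a'_1$, each with demand $qM$. In ladder $j$, send $M$ units of the first from $a_j$ to $b'_j$ and $M$ units of the second from $b_j$ to $a'_j$, exchanging half a unit on each rung. This exactly fills the top and bottom paths, so the instance is feasible.

Suppose that an integral multiflow has value greater than $2qM-q$. Then some ladder $j$ has net downward flow $2M$, so all its rail edges are saturated downwards. Each of its rungs has net flow zero and capacity one, and is therefore unused. Every path must then use $a_jb_j$ or $a'_jb'_j$. The value is thus at most $2qM-2M$, a contradiction.

## 4. A BOUND FOR EVERY COMMODITY ON SURFACES

**Theorem 4.1:** *Let a feasible instance with $k$ commodities be given in a graph embedded in a surface of Euler genus $g$, together with $q$ faces that cover its odd vertices. Then one can find, in polynomial time, an integral multiflow such that:*

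*(a) every commodity loses at most $3(4k+1)(2k+q+g)$;*

*(b) one commodity, prescribed in advance, loses nothing.*

Assume unit capacities. In this section a *flow* is a rational function on the edges, relative to a fixed orientation. Flows $x_0,x_1,\dots$ are *compatible* if $\sum_j|x_j(e)|\le1$ for every edge $e$. Cancelling directed cycles preserves compatibility and all net outflows.

**Strands.** Thicken each vertex $v$ to a disc $D_v$ and each edge to a ribbon. Let $x$ be an acyclic flow that is conserved outside a vertex set $W$, and whose values are multiples of $1/N$. Draw $N|x(e)|$ parallel directed segments along the ribbon of each edge $e$. In each $D_v$ with $v\notin W$, repeatedly join two neighbouring free ends of opposite directions.

This gives pairwise disjoint curves, which we call *strands*. Each follows a path between two distinct vertices of $W$. With weight $1/N$ each, they add up to $x$.

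For computation, we join neighbouring groups of ends until one of the two groups is exhausted. This creates at most $\deg v$ blocks at $v$. The strands then form $O(|E|)$ bundles, each following a single path, and we work with the bundles.

**Lemma 4.1:** *Let $(K,W)$ be a disc graph with unit capacities and even degrees outside $W$. Let $x_0,x_1,\dots,x_\kappa$ be compatible flows, all conserved outside $W$, where $x_0$ is an $s$–$t$ flow of value $w$ with $s,t\in W$. Then there are compatible flows $y,x'_1,\dots,x'_\kappa$ such that:*

*(i) $y$ is an integral $s$–$t$ flow of value at most $w$ and greater than $w-4\kappa-3$;*

*(ii) $x'_j$ has the same net outflow as $x_j$ at every vertex.*

*The flow $y$ can be found in polynomial time.*

**Proof:** Make $x_1,\dots,x_\kappa$ acyclic and decompose each into strands, with a common denominator $N$. Each strand gives a demand $1/N$ on a chord. Let $\mu(U)$ be the total of these demands separated by $U$. Compatibility gives

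$$|\delta_K(U)|\ge\mu(U)+w\cdot[U\text{ separates }s,t]. \tag{4.1}$$

*Rounding the demands.* Fix a gap. A chord *spans* the gaps of the rim path between its ends that avoids the fixed gap. The strands of one flow $x_j$ are disjoint, so their spans form a laminar family. Order equal spans arbitrarily. Define the depth of a span as the number of spans containing it, itself included. Keep the chords whose depth is divisible by $N$, each with demand one.

Suppose that $n_a$ chords of $x_j$ span the gap $a$, that $n_b$ span the gap $b$, and that $n_{ab}$ span both. The demand of $x_j$ separated by an interval with gaps $a,b$ changes from

$$\frac{n_a+n_b-2n_{ab}}N\qquad\text{to}\qquad\Big\lfloor\frac{n_a}N\Big\rfloor+\Big\lfloor\frac{n_b}N\Big\rfloor-2\Big\lfloor\frac{n_{ab}}N\Big\rfloor.$$

The change is less than two. Doing this for every $j$ gives integral demands $\mu'$ with $|\mu'(U)-\mu(U)|\le2\kappa$ on every bond.

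*Routing with the help of the rim.* Add the demand $r=\lfloor w\rfloor$ between $s$ and $t$. Give each gap capacity $\kappa$ or $\kappa+1$, so that the parity condition holds. By (4.1) the cut condition holds, so 2.3 gives an integral routing. Let $f$ be its $s$–$t$ flow. For every bond that splits $W$,

$$|\delta_K(U)|+2(\kappa+1)\ge\mu'(U)+\sum_{e\in\delta(U)}|f(e)|, \tag{4.2}$$

where the sum includes the two gaps.

*Removing the outer part of $f$.* Draw an edge $ts$ outside the disc. It divides the outer face into two faces $F_0,F_1$, and it completes $f$ to a circulation. So there is an integer potential $\varphi$ on the faces, with $\varphi(F_0)=0$ and $\varphi(F_1)=r$, whose differences across the edges give $f$.

Put $C=2\kappa+1$. If $r\le2C$, take $y=0$ and $x'_j=x_j$. Otherwise let

$$\psi=\min\{\max\{\varphi,C\},\,r-C\},$$

and let $y$ be the flow given by the potential $\psi$. It is an integral $s$–$t$ flow of value $r-2C>w-4\kappa-3$, and $|y|\le|f|$. Across a gap, $\varphi$ changes by at most $\kappa+1\le C$ from the value $0$ or $r$. Hence $y$ vanishes on the rim.

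*The other flows still fit.* We check the cut condition for $\mu$ after deleting the edges used by $y$, with capacity zero on the rim. Let $\delta(U)$ be a bond that splits $W$. If $y$ vanishes on it, use (4.1). Otherwise follow its dual path, which begins and ends in $\{F_0,F_1\}$.

Put $\xi=\varphi-\psi$. Both $\psi$ and $\xi$ are nondecreasing functions of $\varphi$. So along this path the total variation of $\varphi$ is the sum of the total variations of $\psi$ and $\xi$. We have $\xi(F_0)=-C$ and $\xi(F_1)=C$.

Since $\psi$ is not constant on the path, some face on it has $\varphi>C$ and hence $\xi\ge0$. Likewise some face on it has $\varphi<r-C$ and hence $\xi\le0$. Whichever the two ends of the path are, the total variation of $\xi$ is therefore at least $2C$. Thus

$$\sum_{e\in\delta(U)}|f(e)|\ge\sum_{e\in\delta(U)}|y(e)|+2C.$$

Together with (4.2) this gives

$$|\delta_K(U)|-\sum_{e\in\delta(U)}|y(e)|\ \ge\ \mu(U)-2\kappa+2C-2(\kappa+1)\ =\ \mu(U).$$

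By 2.3, the demands $\mu$ can be routed fractionally on the edges not used by $y$. Collecting the demands that came from $x_j$ gives $x'_j$. Q.E.D.

### Proof of Theorem 4.1

Treat the commodities one at a time, with the prescribed one last. In each round we route most of the current commodity integrally and delete the paths used. The later commodities will remain feasible with their full demands.

All the original terminals keep their status as terminals, so deleting these paths creates no odd vertex. The last commodity is routed completely by an integral maximum flow, which gives (b).

Remove from the surface the interior of the disc of every terminal. Remove also a small open disc inside each of the $q$ faces. We obtain a connected surface $\Sigma$ with $h\le2k+q$ boundary circles. Each odd vertex $v$ has a curve from $D_v$ to one of the last $q$ circles that otherwise avoids all vertex discs and ribbons.

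Consider a round with $1\le\kappa\le k-1$ later commodities. Take compatible flows for the current and the later commodities. Make the current flow acyclic and decompose it into strands, with $W$ the set of all terminals. We may assume that its demand $d$ is positive. The strands are disjoint arcs in $\Sigma$, each joining two different boundary circles.

**Step 1: The strands form few bands.** Cut $\Sigma$ along all the strands. For a resulting piece $Q$, let $a(Q)\ge1$ be the number of sides of strands on its boundary. Each strand contributes two such sides and raises the Euler characteristic by one. Therefore

$$\sum_Q\big(a(Q)-2\chi(Q)\big)=-2\chi(\Sigma)=2(g+h-2). \tag{4.3}$$

No piece is a disc with $a(Q)=1$, since no strand has both ends on the same circle. Call a disc with $a(Q)=2$ a *rectangle*. Rectangles contribute zero to (4.3), and every other piece contributes at least $a(Q)/3$.

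A *band* is a maximal sequence of strands in which consecutive strands bound a rectangle. If such a sequence closes up, its rectangles fill $\Sigma$. In that case we ignore one rectangle and have a single band. Otherwise each band has two outer sides, and both lie on pieces that are not rectangles. So the number of bands is at most

$$\max\{1,3(g+h-2)\}\le3(2k+q+g).$$

**Step 2: Rounding one band.** Let a band have weight $w$, that is, $wN$ strands. They join the same two terminals $s,t$. By acyclicity they all have the same direction, say from $s$ to $t$.

If $w\le2$, discard the band. Otherwise its rectangles form a closed disc $B$. This disc is bounded by the first and last strands, which we call its *borders*, and by an arc on each of the circles of $s$ and $t$. Different bands give disjoint discs.

Define a graph $K$ as follows. Its vertices are $s$, $t$, and the components of $B\cap D_v$ for the non-terminal vertices $v$. Its edges are those whose ribbons lie in $B$ and miss the borders. Let $W_B$ consist of $s$, $t$, and the components that meet a border.

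Shrink each component to a point, chosen on a border if it meets one, and shrink the two end arcs to $s$ and $t$. After discarding the components of $K$ that miss $W_B$, we have a disc graph $(K,W_B)$.

A vertex of $K$ outside $W_B$ is a whole disc $D_v$, and all the ribbons at $v$ are edges of $K$. So the later flows, restricted to $K$, are conserved there. Such a vertex $v$ is not odd. If it were, its curve to one of the last $q$ circles, which meets no strand, would lie in $B$. But $B$ does not meet those circles.

A ribbon carries at most $N$ strands. If it contains a strand of the band and a border, then it contains all the strands between that strand and one of the borders. Hence, after dropping the first $N$ and the last $N$ strands, the rest use only edges of $K$. They form an $s$–$t$ flow of value $w-2$ that is compatible with the later flows.

Lemma 4.1 now gives edge-disjoint $s$–$t$ paths in $K$. Their number is at most $w$ and greater than $w-4\kappa-5\ge w-(4k+1)$. It also replaces the later flows inside $K$, without changing any net outflow. The graphs $K$ of different bands have no common edge, so we can do this for all bands at once. We discard all other flow of the current commodity.

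**Step 3: Joining the bands.** Form a directed network on the terminals, with one arc for each band. The weights of the bands are a flow of value $d$ in this network. Give each arc a capacity equal to the number of paths found in its band.

Each capacity falls short of the corresponding weight by less than $4k+1$. So the network has an integral flow of value at least $d-3(4k+1)(2k+q+g)$, and we take one of value at most $d$. Concatenate the corresponding paths of $G$ and shortcut them. They are edge-disjoint and avoid all edges used by the later flows. This completes the round and proves (a).

Only the integral paths need to be computed, since the later flows can be found again by a linear program in the next round. The bands are obtained from the bundles of strands by computing Euler characteristics in the given embedding. So the algorithm is polynomial. Q.E.D.

**Proposition 4.1:** *For every fixed $k\ge6$, the order $q+g$ in Theorem 4.1 is best possible.*

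**Proof:** Example 2 shows this for $q$, and Example 3 shows it for $g$. Q.E.D.

**Example 3:** Take $K_{6,r}$ with $r$ even and unit capacities. Divide the six vertices of one colour class into two triples. Put demand $r/2$ on each of the six pairs that lie inside a triple. The graph is Eulerian. Any cellular embedding of it has Euler genus at most $|E|-|V|+1<5r$. Sending half a unit of each commodity through each of the other $r$ vertices satisfies the total demand $3r$.

Cut the paths of an integral multiflow at the terminals, into pieces of two edges. Give a piece weight two if its ends are in the same triple, and weight one otherwise. Every path has weight at least two. The pieces through one non-terminal vertex form a matching on the six terminals, so their weight is at most five. Hence $\nu\le5r/2$ and $\Delta\ge r/2$.

## 5. HALF-INTEGRAL FLOWS AND POSTMAN SETS

The parity assumption can be exchanged for a small relaxation of integrality or of the capacities. Let $T$ be the set of all vertices with odd total capacity. We call a $T$-join a *postman set*.

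**Corollary 5.1:** *Let a feasible instance with arbitrary integer capacities be given in a graph of Euler genus $g$, with an embedding. The bound of Theorem 4.1 with $q=0$ can be attained in polynomial time in each of the following ways. If the graph is plane, so can the bound of Theorem 3.1 with $q=0$.*

*(a) By a half-integral multiflow within the given capacities.*

*(b) By an integral multiflow, after the capacities on any one postman set are raised by one.*

*Moreover, if every demand is at least $3(4k+1)(2k+g)$, then all the demands can be routed integrally within the capacities $2c$.*

**Proof:** For (a), double the capacities and the demands, apply the theorem, and halve the result. For (b), the new capacities have no odd vertex. For the last statement, Theorem 4.1 applied to the doubled instance routes at least $2d_i-3(4k+1)(2k+g)\ge d_i$ units of commodity $i$. Q.E.D.

**Corollary 5.2:** *Consider any instance of (1.1), feasible or not, whose odd vertices are covered by $q$ faces. On a surface of Euler genus $g$ we have $\Delta=O(k^2(k+q+g))$. In the plane we also have $\Delta=O((k+q)\log^6n)$.*

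**Proof:** Take an optimal fractional multiflow and round the value of each commodity down. This loses less than $k$ and gives a feasible instance. Apply Theorems 4.1 and 3.1. Q.E.D.

## CONCLUDING REMARKS

For Eulerian planar graphs, the worst-case integral duality gap with $k$ commodities lies between $\lfloor k/2\rfloor$ and $O(\min\{k^3,\,k\log^6n\})$. As in the theorem of Korach and Penn, the upper bounds do not depend on the capacities or the demands.

The two theorems have different strengths.

(a) Theorem 3.1 is nearly tight in $k$ and $q$. It controls only the total loss, and we have proved it only in the plane.

(b) Theorem 4.1 controls every commodity and is independent of the size of the graph. It is tight in $q$ and $g$ for fixed $k\ge6$, but its dependence on $k$ is probably too large.

We have not settled whether the total loss in an Eulerian planar graph is always $O(k)$. Nor do we know whether the loss of each single commodity there can be bounded by a constant, or even by a power of $\log n$.
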